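\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sd}{sd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Row Averages Suffice:\\A Short Proof for Meta Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta multi-kernel learning (Meta-MKL) builds a two-sample test from little data by combining kernels learned on related tasks. Liu, Xu, Lu and Sutherland proved that the combined kernel nearly maximizes a test power criterion. Their proof, however, imports a uniform convergence theorem which needs a detailed study of a fourth-order variance estimator. We give a short, self-contained proof that avoids this study. The estimated criterion depends only on the mean and the standard deviation of the row averages of a kernel matrix, and tail bounds for scalar i.i.d.\ averages control both. The argument recovers the full theorem, with explicit constants and under a weaker hypothesis: the variance has to be bounded below only at one benchmark kernel in each of the two learning stages.
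\end{abstract}

\section{Introduction}

Do two datasets come from the same distribution? Tests based on the \emph{maximum mean discrepancy} (MMD) \cite{gretton} answer this with a kernel, which is commonly learned by maximizing an estimate $\hat J_\lambda$ of a power criterion $J$ \cite{sutherland,deep}. For small datasets, Liu, Xu, Lu and Sutherland \cite{meta} proposed \emph{Meta-MKL}, which learns one kernel on each of several related tasks and uses the target data only to weight them. Their main result \cite[Theorem 6]{meta} bounds the loss in $J$ by $2(\gamma+\xi_n^j+\xi_m)$, where $\gamma$ measures task relatedness and the other terms are estimation errors.

Nearly all the work behind this result is in the estimation errors, which are taken from Liu et al.\ \cite[Theorems 6 and 11]{deep}. There, the MMD estimator and the variance estimator each receive a uniform convergence argument, based on McDiarmid's inequality and a net. The variance estimator is a $V$-statistic of order four, whose bounded differences, bias and Lipschitz constant are computed separately. The ratio is then split into three terms, using a lower bound on the variance of every candidate kernel. The closest later analysis we know of is by Leman et al.\ \cite{leman}, for a sample-split criterion in causal testing. They obtain faster rates in that setting, also through McDiarmid's inequality, a bias estimate and a net. Their bounds cover the whole kernel class when the regularizer stays away from zero, and a subclass with variance bounded below when it tends to zero.

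In this paper, we estimate the standard deviation directly and never expand its square. The estimate is twice the sample standard deviation of the row averages of a matrix. Each row average, without its diagonal entry, is conditionally an i.i.d.\ average. Since the standard deviation is a seminorm, we may replace the row averages by their conditional expectations, which are themselves i.i.d. The same replacement handles the numerator. No bounded-difference or bias computation remains, and the Lipschitz estimate is immediate. The resulting error bound does not involve the variance, so a single identity handles the ratio for all kernels. The only result we quote is Hoeffding's inequality.

The ingredients are classical. Row-average variance estimates for $U$-statistics go back to Sen \cite{sen}, and K\"ubler et al.\ \cite{kubler} identified $J$ with a signal-to-noise ratio of the witness function. Our square-root tail bound is Okamoto's \cite{okamoto} in the binomial case, and Maurer and Pontil \cite{maurer} showed that the standard deviation of a bounded i.i.d.\ sample concentrates regardless of its size. The net follows \cite{deep}, the regularized population criterion appears in \cite{deep,leman}, and the final comparison between tasks is that of \cite{meta}. Our contribution is the shorter route through the estimation step, and the weaker hypothesis it allows.

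\section{Preliminaries}

We use the setting of \cite{deep,meta}. Let $\P,\Q$ be probability measures on $\X$, with independent samples $S_\P=\{x_i\}_{i=1}^m\sim\P^m$ and $S_\Q=\{y_i\}_{i=1}^m\sim\Q^m$, where $m\ge2$. The pairs $Z_i=(x_i,y_i)$ are i.i.d. All kernels are measurable and positive semi-definite.

\textbf{Maximum mean discrepancy (MMD).}
For a bounded kernel $k$, put
\[
h\big((x,y),(x',y')\big)=k(x,x')+k(y,y')-k(x,y')-k(y,x'),
\qquad H_{i\ell}=h(Z_i,Z_\ell).
\]
The squared MMD and its unbiased estimator are
\[
\eta=\MMD^2(\P,\Q;k)=\E H_{12}\ge0,
\qquad
\hat\eta=\frac1{m(m-1)}\sum_{i\ne\ell}H_{i\ell}.
\]

\textbf{Test power.}
Define $\sigma,\hat\sigma\ge0$ by
\[
\sigma^2=4\big(\E[H_{12}H_{13}]-\eta^2\big),
\qquad
\hat\sigma^2=\frac4{m^3}\sum_i\Big(\sum_\ell H_{i\ell}\Big)^2-\frac4{m^4}\Big(\sum_{i,\ell}H_{i\ell}\Big)^2.
\]
The power criterion and its estimate, with regularizer $\lambda>0$, are
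\[
J=\eta/\sigma,
\qquad
\hat J_\lambda=\hat\eta\big/\sqrt{\hat\sigma^2+\lambda},
\]
where $0/0=0$ and $\eta/0=\infty$ for $\eta>0$. We write $J(k)$, $\sigma(k)$ and so on when the kernel matters.

\section{Meta Two-Sample Testing}

Besides the target task $(\P,\Q)$, we are given $N$ fixed meta-training tasks $(\P^i,\Q^i)$. Each comes with $n\ge2$ observations per distribution, independent of the target samples. A superscript $i$, as in $J^i$ or $\sigma^i$, refers to task $i$. Let $\K=\{k_\omega:\omega\in\Omega\}$ be the class of candidate kernels.

\textbf{Meta-MKL.}
The first stage picks a maximizer $\hat k_i$ of $\hat J^i_\lambda$ over $\K$, for each $i$. Write $\hat k_\beta=\sum_i\beta_i\hat k_i$. The second stage picks a maximizer $\hat\beta$ of $\hat J_\lambda(\hat k_\beta)$ over a set of weights $B$, using the target samples. The two stages may use different values of $\lambda$. As in \cite{meta}, the maximizers we name are assumed to exist.

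\section{Theoretical analysis}

We first treat kernel learning on a single task, under the assumptions of \cite{deep,meta}. All proofs are in Appendix~\ref{sec:proofs}.
\begin{itemize}
\item[(\textbf{A})] $k_\omega(x,x)\le\nu$ for all $\omega\in\Omega$ and $x\in\X$.
\item[(\textbf{B})] $\Omega$ lies in the ball of radius $R_\Omega$ of a normed space of dimension $D\ge1$.
\item[(\textbf{C})] $|k_\omega(x,y)-k_{\omega'}(x,y)|\le L_k\|\omega-\omega'\|$ for all $\omega,\omega'\in\Omega$ and $x,y\in\X$.
\end{itemize}
For $\delta\in(0,1)$ and $s>0$, set
\begin{gather}
t=D\log\big(1+2R_\Omega\sqrt m\big)+\log\frac{10}\delta,
\qquad
\varepsilon=\frac{64\nu\sqrt t+16L_k}{\sqrt m},
\label{eq:eps}\\
\xi_m(s)=\Big(1+\frac{4\nu}s\Big)\frac{\varepsilon}{\sqrt\lambda}+\frac{2\nu\lambda}{s^3}.
\label{eq:xi}
\end{gather}

\begin{prop}[Training on one task]\label{prop:direct}
Under (\textbf{A})--(\textbf{C}), with probability at least $1-\delta$, the following hold for all $s>0$ and all $k\in\K$ with $\sigma(k)\ge s$:
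\begin{enumerate}
\item[(i)] $|\hat J_\lambda(k)-J(k)|\le\xi_m(s)$;
\item[(ii)] $J(k)\le J(\hat k)+2\xi_m(s)$ for every $\hat k\in\K$ with $\hat J_\lambda(\hat k)\ge\hat J_\lambda(k)$.
\end{enumerate}
\end{prop}

This contains the bound used in \cite[Proposition 3]{meta}. Indeed, $|h|\le4\nu$ gives $s\le\sigma(k)\le8\nu$, so $1+4\nu/s\le96\nu^2/s^2$. Also, $t\le7D\log(R_\Omega m)+\log(1/\delta)$ once $R_\Omega m\ge2$. With $\nu$ constant and $\lambda=m^{-1/3}$, as assumed there, we get
\begin{equation}\label{eq:rate}
\xi_m(s)=\mathcal O\left(\frac1{s^2m^{1/3}}\left[\frac1s+\sqrt{D\log(R_\Omega m)+\log\frac1\delta}+L_k\right]\right).
\end{equation}

To pass between tasks, we need the notion of relatedness and the assumption on weights from \cite{meta}.

\begin{definition}[$\gamma$-relatedness \cite{meta}]
Task $j$ is $\gamma$-related to the target task if $\sup_{k\in\K}|J(k)-J^j(k)|=\gamma$.
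\end{definition}

\begin{itemize}
\item[(\textbf{D})] $\hat k_i(x,x)\le K$ for all $i$ and $x$. The set $B\subseteq\R^N$ does not depend on the target samples, and each $\beta\in B$ has $\|\beta\|_2\le R_B$ and $\hat k_\beta$ positive semi-definite.
\end{itemize}
The theorem in \cite{meta} takes $B$ to be the set of all such weights, while the algorithm uses the simplex. Both are allowed here.

Call $\beta^\circ\in B$ a \emph{benchmark} if $J(\hat k_{\beta^\circ})\ge J(\hat k_j)$. Rescaling a kernel does not change $J$, so any positive multiple of the unit vector $e_j$ in $B$ is a benchmark: $R_Be_j$ for the full set, and $e_j$ for the simplex. In either case, so are the weights $\beta^*$ maximizing $J(\hat k_\beta)$.

\begin{theorem}[Meta-MKL guarantee, cf.\ Theorem 6 of \cite{meta}]\label{thm:main}
Assume (\textbf{A})--(\textbf{D}), and let task $j$ be $\gamma$-related to the target task. Let $k^*$ and $k_j^*$ maximize $J$ and $J^j$ over $\K$, and let $\beta^\circ$ be a benchmark. Suppose $\sigma^j(k_j^*)\ge s_j>0$ and $\sigma(\hat k_{\beta^\circ})\ge s>0$. Then, with probability at least $1-2\delta$,
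\[
J(k^*)-J(\hat k_{\hat\beta})\le2\big(\gamma+\xi_n^j+\xi_m\big).
\]
Here $\xi_n^j=\xi_n(s_j)$ is \eqref{eq:xi} for the class $\K$ and sample size $n$, and $\xi_m=\xi_m(s)$ is \eqref{eq:xi} with
\begin{equation}\label{eq:mkl}
D=N,\qquad R_\Omega=R_B,\qquad L_k=K\sqrt N,\qquad\nu=KR_B\sqrt N.
\end{equation}
Both $\beta^\circ$ and $s$ may depend on the meta-training samples. If $B$ is the simplex, one may take $\nu=K$.
\end{theorem}

With regularizers $n^{-1/3}$ and $m^{-1/3}$, both errors have the form \eqref{eq:rate}, and the parameters \eqref{eq:mkl} are those of \cite{meta}. We therefore recover the original theorem.

The variance hypothesis is weaker than before. The proof in \cite{meta} applies the uniform bound at the optimal kernel and at the selected kernel of each stage, so it needs the variance bounded below at both. Taking $\beta^\circ=\beta^*$, we need this only at the optimal ones. The difference matters because the full set $B$ contains arbitrarily small weights, so no positive lower bound holds on all of it. Liu et al.\ \cite{deep} suggested informally that kernels of very small variance should not spoil the selection, and Proposition~\ref{prop:direct}(ii) makes one form of this precise.

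\section{Conclusions}

The guarantee for Meta-MKL, together with the uniform convergence theorem beneath it, follows from scalar tail bounds and the triangle inequality for standard deviations. The proof shares two limitations with the original. It assumes exact maximization, and it compares the learned combination with a single related kernel, so it does not quantify the gain from mixing several.

\appendix

\section{Proofs and Additional Analysis}\label{sec:proofs}

We begin with two standard forms of the Chernoff bound.

\begin{lemma}[Scalar averages]\label{lem:scalar}
Let $\bar W$ be the average of $M$ i.i.d.\ copies of a variable $W\in[0,1]$ with mean $p$. For $u\ge0$,
\[
\textup{(a)}\quad\Pr\big(|\bar W-p|>u\big)\le2e^{-2Mu^2},
\qquad
\textup{(b)}\quad\Pr\big(|\sqrt{\bar W}-\sqrt p|>u\big)\le2e^{-Mu^2}.
\]
\end{lemma}

\begin{proof}
Part (a) is Hoeffding's inequality \cite{hoeffding}. For (b), we may assume $p>0$. By convexity, $\E e^{\theta W}\le1+p(e^\theta-1)\le\exp(p(e^\theta-1))$. Markov's inequality with $\theta=\log(q/p)$ thus bounds $\Pr(\bar W\ge q)$ for $q\ge p$, and $\Pr(\bar W\le q)$ for $0<q\le p$, by
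\[
\exp\big(-M[q\log(q/p)-q+p]\big)\le\exp\big(-M(\sqrt q-\sqrt p)^2\big),
\]
since $\log(q/p)\ge2(1-\sqrt{p/q})$. Take $\sqrt q=\sqrt p\pm u$; the lower tail is empty if $u\ge\sqrt p$.
\end{proof}

The next lemma is the main step. It assumes nothing about the size of $\sigma$.

\begin{lemma}[Row averages]\label{lem:rows}
Under (\textbf{A})--(\textbf{C}), with probability at least $1-\delta$, every $k\in\K$ satisfies $|\hat\eta-\eta|\le\varepsilon$ and $|\hat\sigma-\sigma|\le\varepsilon$, with $\varepsilon$ as in \eqref{eq:eps}.
\end{lemma}

\begin{proof}
For $v\in\R^m$, let $\av(v)=\frac1m\sum_iv_i$, $\|v\|_m^2=\frac1m\sum_iv_i^2$ and $\sd(v)=\|v-\av(v)\|_m$, where scalars are subtracted coordinatewise. Averaging and centering are orthogonal projections, so $\av$ and $\sd$ are $1$-Lipschitz for $\|\cdot\|_m$. The same holds in $L^2$ for the mean and standard deviation of a random variable. Put
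\[
r_i=\frac1{m-1}\sum_{\ell\ne i}H_{i\ell},
\qquad
r_i'=\frac1m\sum_\ell H_{i\ell},
\qquad
G_i=\E[r_i\mid Z_i].
\]
The $G_i$ are i.i.d., with $\E G_1^2=\E[H_{12}H_{13}]$, and our definitions read
\begin{equation}\label{eq:rows}
\hat\eta=\av(r),\qquad\hat\sigma=2\sd(r'),\qquad\eta=\E G_1,\qquad\sigma=2\sqrt{\Var G_1}.
\end{equation}

\emph{One kernel.}
Fix $k$, and let $a=8\nu\sqrt{t/m}$, noting that $t>1$. We claim that, except with probability $10e^{-t}$,
\begin{equation}\label{eq:three}
|\av(G)-\eta|\le a,
\qquad
\big|\,\|G-\eta\|_m-\sigma/2\,\big|\le a,
\qquad
\|r-G\|_m\le a.
\end{equation}
By (\textbf{A}) and Cauchy--Schwarz, $|k|\le\nu$, so $h$ and the $G_i$ take values in $[-4\nu,4\nu]$. The first two bounds each fail with probability at most $2e^{-t}$, by Lemma~\ref{lem:scalar}(a) for the rescaled $G_i$ and Lemma~\ref{lem:scalar}(b) for $(G_i-\eta)^2/(8\nu)^2$. For the third, given $Z_i$, the number $r_i$ is an average of $m-1\ge m/2$ i.i.d.\ terms with mean $G_i$. Hence $T_i=m(r_i-G_i)^2/(8\nu)^2$ has $\Pr(T_i>u)\le2e^{-u}$, by Lemma~\ref{lem:scalar}(a). A standard use of Markov's and Jensen's inequalities (cf.\ \cite{panchenko}) passes this tail to the average:
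\[
\Pr\big(\|r-G\|_m>a\big)=\Pr\big(\av(T)>t\big)\le\E\big(\av(T)-t+1\big)_+\le\E(T_1-t+1)_+\le2e^{1-t}.
\]
As $4+2e<10$, the claim follows.

Given \eqref{eq:three}, we have $|\hat\eta-\eta|\le2a$. Also $|r_i'-r_i|=|H_{ii}-r_i|/m\le8\nu/m\le a$. So consecutive entries of the list
\[
\hat\sigma/2=\sd(r'),\qquad\sd(r),\qquad\sd(G)=\|G-\av(G)\|_m,\qquad\|G-\eta\|_m,\qquad\sigma/2
\]
differ by at most $a$, and $|\hat\sigma-\sigma|\le8a$.

\emph{All kernels.}
Take a maximal subset of $\Omega$ whose points are more than $1/\sqrt m$ apart. The balls of half that radius around them are disjoint, so by comparing volumes there are at most $(1+2R_\Omega\sqrt m)^D$ points. By the choice of $t$, \eqref{eq:three} holds at all of them with probability at least $1-\delta$. Every $\omega\in\Omega$ is within $1/\sqrt m$ of one of these points. Moving to it changes $h$, and hence each $r_i$, $r_i'$ and $G_i$, by at most $4L_k/\sqrt m$. Each quantity in \eqref{eq:rows} then changes by at most $8L_k/\sqrt m$, so both errors at $\omega$ are at most $8a+16L_k/\sqrt m=\varepsilon$.
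\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:direct}}]
Work on the event of Lemma~\ref{lem:rows}. Let $d=\sqrt{\sigma^2+\lambda}$, $\hat d=\sqrt{\hat\sigma^2+\lambda}$ and $J_\lambda=\eta/d$, so that $0\le J_\lambda\le J$. Since $|\hat d-d|\le|\hat\sigma-\sigma|$, every kernel in $\K$ satisfies
\begin{equation}\label{eq:ratio}
|\hat J_\lambda-J_\lambda|=\frac{|(\hat\eta-\eta)-J_\lambda\,(\hat d-d)|}{\hat d}\le(1+J_\lambda)\frac\varepsilon{\sqrt\lambda}.
\end{equation}
If $\sigma(k)\ge s$, then $J_\lambda(k)\le J(k)\le4\nu/s$, and the inequality $(1+x)^{-1/2}\ge1-x/2$ gives
\begin{equation}\label{eq:reg}
0\le J(k)-J_\lambda(k)\le J(k)\frac\lambda{2s^2}\le\frac{2\nu\lambda}{s^3}.
\end{equation}
Adding \eqref{eq:ratio} and \eqref{eq:reg} proves (i). For (ii), we have
\[
J_\lambda(k)-J_\lambda(\hat k)\le2\Big(1+\frac{4\nu}s\Big)\frac\varepsilon{\sqrt\lambda}.
\]
Indeed, either the left side is negative, or $J_\lambda(\hat k)\le J_\lambda(k)\le4\nu/s$, in which case we apply \eqref{eq:ratio} to both kernels and use $\hat J_\lambda(k)\le\hat J_\lambda(\hat k)$. Now add \eqref{eq:reg} and use $J_\lambda(\hat k)\le J(\hat k)$.
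\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
For any $\beta\in\R^N$, we have $|\hat k_\beta(x,y)|\le K\|\beta\|_1\le K\sqrt N\|\beta\|_2$. By linearity, $\{\hat k_\beta:\beta\in B\}$ satisfies (\textbf{A})--(\textbf{C}) with the parameters \eqref{eq:mkl}, and with $\nu=K$ on the simplex. Apply Proposition~\ref{prop:direct}(ii) to this class on the target task, conditionally on the meta-training samples, and also to $\K$ on task $j$. Both conclusions hold with probability at least $1-2\delta$, and then
\begin{align*}
J(k^*)&\le J^j(k^*)+\gamma\le J^j(k_j^*)+\gamma&&\text{(relatedness, optimality of $k_j^*$)}\\
&\le J^j(\hat k_j)+\gamma+2\xi_n^j&&\text{(training on task $j$)}\\
&\le J(\hat k_j)+2\gamma+2\xi_n^j\le J(\hat k_{\beta^\circ})+2\gamma+2\xi_n^j&&\text{(relatedness, benchmark)}\\
&\le J(\hat k_{\hat\beta})+2\gamma+2\xi_n^j+2\xi_m&&\text{(training on the target task).}\qedhere
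\end{align*}
\end{proof}

\paragraph{Choosing a single base kernel.}
If $B=\{e_1,\dots,e_N\}$, then $B$ can serve as its own net in Lemma~\ref{lem:rows}. Theorem~\ref{thm:main} then holds with $\nu=K$ and $\varepsilon=64K\sqrt{\log(10N/\delta)/m}$ in $\xi_m$. This gives the logarithmic dependence on $N$ of the companion result \cite[Theorem 10]{meta}, with no separate argument.

\end{document}
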